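\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Finite-time termination of consensus under i.i.d.\ switching:\\ how long the Maximum-Minimum protocol must run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents can stop a consensus algorithm by spreading their largest and smallest estimates over a window long enough for everyone to hear from everyone. On a fixed graph of diameter $D$, a window of $D$ steps suffices. If an $n$-node graph switches arbitrarily, a window of order $n$ may be needed even when every snapshot has diameter two. We study snapshots of diameter at most $D$, $2\le D<n$, that are drawn independently from one arbitrary, unknown distribution, and we allow a failure probability $\delta\le1/2$. For distributions that are invariant under reversing all links, which include all distributions on undirected graphs, the optimal worst-case window is
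\[
\Theta\Big(\min\Big\{n,\sqrt{n\,(D+\ln(1/\delta))}\Big\}\Big),
\]
with absolute constants. For general digraphs and each fixed $D$, it is $\Theta(\min\{n,\,n^{1-1/D}\ln^{1/D}(1/\delta)\})$. Links within a snapshot may be correlated in any way. Given bounds on $n$ and $D$, these windows let all agents stop ratio consensus simultaneously with probability at least $1-\delta$. The lower bounds apply to every distributed averaging algorithm that stops reliably.
\end{abstract}

\noindent\textbf{Keywords:} Distributed consensus, random switching topology, finite-time termination, flooding time

\section{Introduction}

Push-sum and ratio consensus \cite{kempe,dominguez,nedic} let the agents of a directed network approach the average of their initial values. The convergence is asymptotic, so an agent that must act on the result needs a rule for stopping. In the rule of \cite{yadav,prakash}, the agents periodically compute the largest and smallest estimates in the network and stop once the two are close. Each computation occupies a window of steps, and the length of this window sets the delay in detecting convergence. On a fixed graph it is the diameter $D$.

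Saraswat, Khatana, Patel and Salapaka \cite{source} carried this rule over to switching topologies. They showed that if every snapshot is strongly connected, any two nodes are joined by a \emph{time-path} of length at most $n-1$. They also gave two graphs of diameter three on six nodes for which switching forces five steps. Their window is therefore a bound on the number of nodes, however well connected the snapshots are. In the worst case nothing better is possible \cite{klo,casteigts}.

The main experiment in \cite{source}, however, redraws the graph at random at every step. This raises the question that we answer here. \emph{If the snapshots have small diameter and are drawn independently from an unknown distribution, how long must the window be?} It is also the question of how soon any algorithm can compute a quantity that depends on all the agents.

Earlier bounds on flooding in random dynamic graphs rely on further structure, such as links that appear with a guaranteed probability and are nearly independent \cite{clementi}, or uniformly random perturbations of the graph \cite{dinitz}. The closest work is that of Baguley, G\"obel, Klodt, Skretas, Sylvester and Zamaraev \cite{baguley}, who draw undirected spanning trees independently from an arbitrary distribution. They prove that every node has $\sqrt n$ nodes, each of which it reaches in $O(\sqrt n)$ steps with constant probability, and deduce that a single walk can visit all nodes in $O(n^{3/2})$ steps. These theorems do not involve the diameter and do not say how soon a prescribed node is reached. Time reversal and the random star, both used below, appear in that paper. So does the observation that a node with few nearby nodes often has links from those nodes to distant ones, of which our Lemma~\ref{lem:sampler} is a version at an arbitrary scale. We know of no earlier sublinear bound on the flooding time in terms of the snapshot diameter alone.

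Arbitrary correlations matter in applications. When a sensor network re-elects its cluster heads, or a radio network changes its relays, many links change together. Our slowest networks are of exactly this kind.

\subsubsection*{Statement of contribution}
Throughout, the snapshots are i.i.d.\ and have diameter at most $D$, where $2\le D<n$. The failure probability is $\delta\in(0,1/2]$, and $L=\ln(1/\delta)$.
\begin{enumerate}
\item For undirected snapshots, and more generally for distributions invariant under reversing all links, the optimal worst-case window has order $\min\{n,\sqrt{n(D+L)}\}$ (Theorem~\ref{thm:main}). For constant $\delta$ this is the geometric mean of the window $D$ for a fixed graph and the window $n$ for arbitrary switching.
\item For general digraphs it has order $\min\{n,n^{1-1/D}L^{1/D}\}$, up to a factor $O(D^2)$. The lower bound is linear in $n$ once $D\ge\log_2 n$. At $D=\lceil\log_2 n\rceil$ and constant $\delta$, undirected networks need only $O(\sqrt{n\log n})$ steps.
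\item We obtain a stopping rule that uses bounds on $n$ and $D$ but not the distribution (Theorem~\ref{thm:stop}). We show that no reliable averaging algorithm avoids the lower bounds, whatever its messages and memory (Theorem~\ref{thm:any}).
\end{enumerate}
The constants in the upper bounds are large and have not been optimized. The results concern orders of growth.

Section~\ref{sec2} fixes the definitions and Section~\ref{sec3} recalls ratio consensus. Section~\ref{sec4} proves the upper bounds and gives the algorithm. Section~\ref{sec5} constructs the slow networks, and Section~\ref{sec6} concludes.

\section{Definitions}\label{sec2}

All digraphs have node set $\V$, with $|\V|=n\ge2$, and a self-loop at every node. An edge $u\to w$ means that $w$ hears $u$; its \emph{tail} is $u$ and its \emph{head} is $w$. An undirected edge stands for both directions. The digraph in force at step $k=1,2,\dots$ is the \emph{snapshot} $\G(k)$. We write $\dist_\G(S,z)$ for the length of a shortest path in $\G$ from the set $S$ to the node $z$. Measures on $\V$ are treated as vectors, with the Euclidean inner product and norm.

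\begin{definition}[Time-path \cite{source}]
A time-path of length $k$ is a sequence of nodes $u_0,\dots,u_k$ such that $u_{j-1}\to u_j$ is an edge of $\G(j)$ for every $j$. We let $I_k(S)$ be the set of endpoints of time-paths of length $k$ that start in $S$, and call these nodes \emph{informed}. The self-loops make $I_k(S)$ nondecreasing in $k$.
\end{definition}

\begin{definition}[Passage and flooding times]
For nonempty $S,Y\subseteq\V$, let
\[
\tau(S,Y)=\min\{k: I_k(S)\cap Y\ne\emptyset\},\qquad
F=\min\{k: I_k(s)=\V\text{ for all }s\in\V\}.
\]
Braces around single nodes are omitted. For random snapshots, let $d(u,w)=\Ex\,\tau(u,w)$.
\end{definition}

\begin{definition}[Reciprocal law]
The law of a random digraph is \emph{reciprocal} if it is unchanged when all edges are reversed at once. Every law on undirected graphs is reciprocal.
\end{definition}

\begin{definition}[Selector]
A \emph{selector} is a possibly randomized rule that looks at a snapshot and returns either nothing or one of its edges, which may be a self-loop. We write $\pi(u,w)$ for the probability that it returns $u\to w$ on a random snapshot. It uses fresh coins at every step.
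\end{definition}

\section{Average Consensus in Randomly Switching Topology}\label{sec3}

The first of the following assumptions is in force throughout.

\begin{assump}\label{a1}
The snapshots are independent copies of a random strongly connected digraph $\G$.
\end{assump}

\begin{assump}\label{a2}
The diameter of $\G$ is at most $D$ almost surely, where $D\ge2$ is an integer.
\end{assump}

Strong connectivity adds an informed node at every step until none is left, so $F\le n-1$ always \cite{source,klo}.

In ratio consensus, node $i$ starts from a real number $x_i(0)$ and from $y_i(0)=1$. With $o_j(k)$ the out-degree of $j$ in $\G(k)$, self-loop included, the updates are
\begin{equation}\label{eq:ratio}
x_i(k)=\sum_{j\to i\text{ in }\G(k)}\frac{x_j(k-1)}{o_j(k)},\qquad
y_i(k)=\sum_{j\to i\text{ in }\G(k)}\frac{y_j(k-1)}{o_j(k)}.
\end{equation}
Let $M(k)$ and $m(k)$ be the largest and smallest of the ratios $x_i(k)/y_i(k)$, and let $\bar x=\frac1n\sum_ix_i(0)$.

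\begin{theorem}[{\cite{nedic}; \cite[Lemma 1]{source}}]\label{thm:ratio}
For every sequence of strongly connected snapshots, the intervals $[m(k),M(k)]$ are nested and shrink to the point $\bar x$.
\end{theorem}

\section{Distributed Finite-Time Termination}\label{sec4}

We first bound the passage time between two given nodes. We then pass to all pairs and to the stopping rule.

\begin{lemma}\label{lem:basic}
\emph{(a)} The law of $\tau(S,Y)$ equals the law of $\tau(Y,S)$ for the reversed snapshots.

\emph{(b)} For $s\ne z$ and $t\ge0$, we have $\Prb(\tau(s,z)\le t)\le t/d(s,z)$.
\end{lemma}

\begin{proof}
Reversing the edges and the order of the first $k$ snapshots reverses every time-path of length $k$. This gives (a). For (b), let $p=\Prb(\tau(s,z)\le t)>0$. Consecutive intervals of $\lfloor t\rfloor$ steps independently contain a time-path from $s$ to $z$ with probability $p$. Hence $d(s,z)\le t/p$.
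\end{proof}

The next inequality lets us use a random edge without waiting until all its possible tails are informed.

\begin{lemma}\label{lem:key}
Suppose that a selector returns an edge with probability $\alpha>0$, and that all the heads it returns lie in $Y$. Then for every node $v$,
\[
\Ex\,\tau(v,Y)\le\frac1\alpha+\frac1\alpha\sum_{u,w}\pi(u,w)\,d(v,u).
\]
\end{lemma}

\begin{proof}
Put $\tau=\tau(v,Y)$. If $\tau>k$ and the edge returned at step $k+1$ has its tail in $I_k(v)$, then $\tau=k+1$. That edge is independent of the past, so
\[
\Prb(\tau=k+1)\ge\sum_{u,w}\pi(u,w)\,\Prb\big(\tau>k,\ u\in I_k(v)\big)
\ge\alpha\,\Prb(\tau>k)-\sum_{u,w}\pi(u,w)\,\Prb(\tau(v,u)>k).
\]
Now sum over $k\ge0$.
\end{proof}

For the next four lemmas, fix an integer $\lambda$ with $32\le\lambda\le\sqrt n$. We first give every node a supply of independent, well-spread samples.

\begin{lemma}\label{lem:sampler}
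Every node $v$ has a selector whose tails $u$ satisfy $d(v,u)\le32\lambda$, and whose head measure $\nu_v(w)=\sum_u\pi(u,w)$ satisfies
\[
\nu_v(\V)\ge\frac14,\qquad \max_w\nu_v(w)\le\frac1{8\lambda}.
\]
Moreover, either every nonzero $\nu_v(w)$ is at least $\lambda^{-2}$, or every $\nu_v(w)$ is less than $\lambda^{-2}$.
\end{lemma}

\begin{proof}
It suffices to obtain total mass at least $1/2$ without the last property. We can then keep only the heads of mass at least $\lambda^{-2}$, or only the others, whichever group has more mass.

Let $B=\{u:d(v,u)\le16\lambda\}$ and $B'=\{u:d(v,u)\le32\lambda\}$. If $|B'|\ge8\lambda$, return the self-loop at a uniformly random node of $B'$.

Otherwise $|B'|<8\lambda<n$. Return an edge from $B$ to $\V\setminus B'$ whenever there is one. Restricting this selector to one head $w$, Lemma~\ref{lem:key} gives $32\lambda<d(v,w)\le1/\nu_v(w)+16\lambda$. Thus $\nu_v(w)<1/(16\lambda)$.

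It remains to show that such an edge exists with probability at least $1/2$. Define
\[
\Delta(w)=d(v,w)-\min_{u\to w\text{ in }\G}d(v,u)\ \ge0.
\]
Lemma~\ref{lem:key}, applied to the selector that always returns a minimizing edge into $w$, gives $\Ex\,\Delta(w)\le1$. Suppose that $\G$ has no edge from $B$ to $\V\setminus B'$. By strong connectivity, some simple path from $v$ leaves $B$. Cut it at its first node outside $B$. The resulting path lies in $B'$, and $d(v,\cdot)$ rises along it by more than $16\lambda$. Hence $\sum_{w\in B'}\Delta(w)>16\lambda$. By Markov's inequality this has probability at most $|B'|/(16\lambda)<1/2$.
\end{proof}

Fix these selectors. Call $v$ \emph{heavy} in the first alternative of Lemma~\ref{lem:sampler} and \emph{light} in the second. Say that a set $S$ \emph{covers} $v$ if $\nu_v(S)\ge1/(2\lambda)$.

A \emph{collection} from $v$ is the following experiment. Before step $k+1$ we name a target set of $\nu_v$-mass at least $1/16$, which may depend on the past. If the selector of $v$ then returns an edge with tail in $I_k(v)$ and head in the target, that head is \emph{collected}. The collection is complete after $\lambda$ such successes. Every collected node has been reached by a time-path from $v$.

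\begin{lemma}\label{lem:collect}
\emph{(a)} A collection is complete within $1056\lambda$ steps with probability at least $1/2$.

\emph{(b)} If the law is reciprocal and $S$ covers $v$, then $\Prb(\tau(S,v)\le68\lambda)\ge1/2$.
\end{lemma}

\begin{proof}
(a) Let $\sigma$ be the completion time. On $\{\sigma>k\}$, the conditional probability of a success at step $k+1$ is at least
\[
\frac1{16}-\sum_{u,w}\pi(u,w)\,\mathbf 1\{u\notin I_k(v)\}.
\]
Take expectations and sum over $k$. Since $\sum_k\Prb(u\notin I_k(v))=d(v,u)\le32\lambda$ for every possible tail, we get $\lambda\ge\Ex\,\sigma/16-32\lambda$. So $\Ex\,\sigma\le528\lambda$, and Markov's inequality applies.

(b) Restrict the selector of $v$ to heads in $S$. Lemma~\ref{lem:key} gives $\Ex\,\tau(v,S)\le34\lambda$. Now use Lemma~\ref{lem:basic}(a) and Markov's inequality.
\end{proof}

The number of informed nodes is not by itself a good measure of progress. In a star with a random center, it grows by only one per step until a center repeats. What makes those steps useful is that the informed nodes are random samples, and so they are likely to be met again. We record this kind of progress in a \emph{ledger}. The ledger is a device of the proof and is not kept by the agents. It uses an exponential potential, as in the multiplicative weights method \cite{ahk}.

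The ledger consists of a set $W\subseteq\V$ and a vector $q\ge0$, initially empty and zero. It is changed in successive \emph{sessions} of at most $\lambda$ entries each. Every session has an \emph{owner}. This is a light node $v$ that has owned no earlier session and satisfies $\nu_v(W)<1/(2\lambda)$ when the session opens. For each light node $u$, put
\[
Z_u=\exp\Big(\lambda^2\big(\tfrac14\langle\nu_u,q\rangle-\nu_u(W)\big)\Big),
\]
except that $Z_u$ is frozen once a session owned by $u$ has closed. Before each entry of a session owned by $v$, compute
\[
\omega(w)=\lambda^2\sum_{u\text{ light, not frozen}}Z_u\,\nu_u(w),
\]
and let $\omega_*$ be a median of $\omega$ under the probability measure $\nu_v/\nu_v(\V)$. A node $w$ is \emph{admissible} if $w\notin W$ and $\omega(w)\ge\omega_*$. An entry adds an admissible node to $W$. It also adds to $q$ the probability measure $\nu'$ obtained by conditioning $\nu_v$ on $\{\omega\le\omega_*\}$.

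\begin{lemma}\label{lem:ledger}
In a session owned by $v$, the admissible nodes always have $\nu_v$-mass at least $1/16$. After any sequence of sessions, $|W|\le113\,n/\lambda$.
\end{lemma}

\begin{proof}
Since $v$ is light, throughout its session
\begin{equation}\label{eq:small}
\nu_v(W)\le\frac1{2\lambda}+\lambda\cdot\frac1{\lambda^2}=\frac3{2\lambda}.
\end{equation}
Each of the sets $\{\omega\ge\omega_*\}$ and $\{\omega\le\omega_*\}$ has $\nu_v$-mass at least $1/8$. So the admissible mass is at least $1/8-3/(2\lambda)\ge1/16$, and $\nu'\le8\nu_v$.

Entering $w$ multiplies each unfrozen $Z_u$ by $e^{a/4-b}$, where $a=\lambda^2\langle\nu_u,\nu'\rangle$ and $b=\lambda^2\nu_u(w)$ both lie in $[0,1]$. In this range,
\[
e^{a/4-b}\le(1+a/2)(1-b/2)\le1+(a-b)/2.
\]
The sum of the $Z_u$ therefore changes by at most $\frac12(\langle\omega,\nu'\rangle-\omega(w))$, which is nonpositive by the choice of $w$ and $\nu'$. Hence $\sum_uZ_u\le n$ at all times, frozen terms included.

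Consider the close of the session of $v$. We have $\ln Z_v\le2\ln\lambda+Z_v/\lambda^2\le\lambda/4+Z_v/\lambda^2$. With \eqref{eq:small}, this gives
\[
\langle\nu_v,q\rangle=4\nu_v(W)+\frac{4\ln Z_v}{\lambda^2}\le\frac7\lambda+\frac{4Z_v}{\lambda^4}.
\]
An entry raises $\|q\|^2$ by at most $2\langle\nu',q+\nu'\rangle$. Since $\nu'\le8\nu_v$ and $q$ only grows, each entry of this session raised $\|q\|^2$ by at most $112/\lambda+64Z_v/\lambda^4$, with $Z_v$ the frozen value. The owners are distinct, and $q$ has total mass $|W|$. Summing over entries and using the Cauchy--Schwarz inequality,
\[
\frac{|W|^2}n\le\|q\|^2\le\frac{112|W|}\lambda+\frac{64n}{\lambda^3}.
\]
Thus $\xi=\lambda|W|/n$ satisfies $\xi^2\le112\xi+2$, and $\xi\le113$.
\end{proof}

Now fix a source $s$ and a destination $z\ne s$, and define
\[
\Phi(S)=\Ex\,\dist_\G(S,z).
\]
This function is nonnegative and does not increase as $S$ grows. Divide time into \emph{blocks} of $1125\lambda$ steps. Each block has three phases, of lengths $\lambda$, $1056\lambda$ and $68\lambda$.

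\begin{lemma}\label{lem:block}
Let the law be reciprocal. The ledger can be maintained so that $W$ and all past owners are informed from $s$, and so that the following holds. If $z$ is uninformed at the start of a block, then, given the past, with probability at least $1/48$ at least one of these events occurs in the block:
\begin{enumerate}
\item[(i)] the value of $\Phi$ at the informed set falls by at least $1/48$;
\item[(ii)] at least $\lambda^2/48$ new nodes are informed;
\item[(iii)] the ledger receives $\lambda$ entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the past, and let $S$ be the informed set at the start of the block. In each possible snapshot, fix a shortest path from $S$ to $z$ and call its second node the \emph{seed}. The seed lies outside $S$; let $\mu$ be its law. The first phase produces independent seeds $v_1,\dots,v_\lambda$ with law $\mu$ and informs them all. If a set $S''\supseteq S$ contains the seed of a snapshot, then it is at least one step closer to $z$ in that snapshot. Hence
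\begin{equation}\label{eq:drop}
\Phi(S'')\le\Phi(S)-\mu(S'').
\end{equation}
Split the nodes into those covered by $S$, the uncovered light nodes, and the uncovered heavy nodes. One class has $\mu$-mass at least $1/3$. We choose such a class, and change the ledger only in the first case below.

\emph{Case 1: uncovered light nodes.} If $v_1$ belongs to this class, open a session owned by $v_1$. This is allowed because $v_1\notin S$ and $W\subseteq S$. In the second phase, run a collection from $v_1$ with the admissible nodes as targets, and enter each collected node. Close the session at the end of the phase. By Lemmas~\ref{lem:ledger} and~\ref{lem:collect}(a), event (iii) has probability at least $1/6$.

\emph{Case 2: uncovered heavy nodes.} For every heavy node $v$, informed or not, consider a collection from $v$ that uses the snapshots of the second phase. Its target is the set of nodes it has not yet collected, which has mass at least $1/4-\lambda/(8\lambda)=1/8$. If it is completed in this phase, let $R_v$ be the set of its $\lambda$ nodes. Otherwise, and for light $v$, let $R_v=\emptyset$. The sets $R_v$ may depend on one another, but they are independent of the seeds. The set
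\[
S'=S\cup R_{v_1}\cup\dots\cup R_{v_\lambda}
\]
is informed after the second phase.

Let $v_0$ be one more sample from $\mu$, independent of everything else. Exchanging $v_i$ with $v_0$ in the $i$th term below gives
\[
\Ex|S'\setminus S|=\sum_{i=1}^\lambda\Ex\big|R_{v_i}\setminus(S\cup R_{v_1}\cup\dots\cup R_{v_{i-1}})\big|\ge\lambda\,\Ex|R_{v_0}\setminus S'|.
\]
By Lemma~\ref{lem:collect}(a), $|R_{v_0}|=\lambda$ with probability at least $1/6$. So one of the events $|R_{v_0}\setminus S'|\ge\lambda/2$ and $|R_{v_0}\cap S'|\ge\lambda/2$ has probability at least $1/12$.

If the first does, then $\Ex|S'\setminus S|\ge\lambda^2/24$. Since $|S'\setminus S|\le\lambda^2$, event (ii) has probability at least $1/48$. If the second does, recall that every node of $R_{v_0}$ has $\nu_{v_0}$-mass at least $\lambda^{-2}$. It follows that
\begin{equation}\label{eq:cover}
\Prb(S'\text{ covers }v_0)\ge1/12.
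\end{equation}

\emph{Case 3: covered nodes.} Here \eqref{eq:cover} holds with $S'=S$.

Finally, suppose that \eqref{eq:cover} holds, and let $S''$ be the informed set at the end of the block. Lemma~\ref{lem:collect}(b), applied to the third phase, gives $\Ex\,\mu(S'')=\Prb(v_0\in S'')\ge1/24$. Since $\mu(S'')\le1$, we have $\mu(S'')\ge1/48$ with probability at least $1/48$. By \eqref{eq:drop}, event (i) then occurs.
\end{proof}

\begin{theorem}\label{thm:pair}
There is an absolute constant $C_0$ such that, for every reciprocal law, all $s\ne z$ and all $L>0$,
\[
\Prb\Big(\tau(s,z)>C_0\sqrt{n\,\big(\Ex\dist_\G(s,z)+L\big)}\Big)\le e^{-L}.
\]
\end{theorem}

\begin{proof}
Put $A=\Phi(s)+L\ge1$ and $\lambda=\lfloor\sqrt{n/A}\rfloor$. If $\lambda<32$, then $\tau(s,z)<n\le32\sqrt{nA}$ and we are done. Otherwise $n/\lambda^2\le(33/32)^2A$.

Call a block successful if one of the events in Lemma~\ref{lem:block} occurs. By the ranges of $\Phi$ and of the number of informed nodes, and by Lemma~\ref{lem:ledger}, the number of successful blocks never exceeds
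\[
K=48\,\Phi(s)+\frac{48n}{\lambda^2}+\frac{113n}{\lambda^2}.
\]
Let $J_b$ count the successes among the first $b$ blocks, and let $U_b$ be the event that $z$ is still uninformed after them. Lemma~\ref{lem:block} and induction give $\Ex[2^{-J_b}\mathbf 1_{U_b}]\le(1-1/96)^b$. Hence $\Prb(U_b)\le e^{K-b/96}$. Since $K+L\le220A$, it suffices to take $b=\lceil96\cdot220A\rceil$. These blocks last $1125\lambda b\le3\cdot10^7\sqrt{nA}$ steps.
\end{proof}

Reciprocity was used only in Lemma~\ref{lem:collect}(b). Without it the answer changes, and we count time-paths directly.

\begin{theorem}\label{thm:dirpair}
Under Assumption~\ref{a2}, for every law, all $s\ne z$ and all $L\ge\ln2$,
\[
\Prb\big(\tau(s,z)>64D^2n^{1-1/D}L^{1/D}\big)\le e^{-L}.
\]
\end{theorem}

\begin{proof}
Put $T=(4L)^{1/D}(4Dn)^{1-1/D}$. It suffices to show that $\Prb(\tau(s,z)>8DT)\le e^{-L}$. Since $\tau(s,z)<n$, we may assume $T\le2Dn$. As $T$ is a weighted geometric mean of $4L$ and $4Dn$, this implies $T\ge4L$.

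In each snapshot, fix a walk $s=v_0,v_1,\dots,v_D=z$, padded with self-loops if necessary. We discard some snapshots as follows. While there is a pair $(j,w)$, $1\le j<D$, for which the remaining snapshots with $v_j=w$ have total probability in $(0,1/(2Dn))$, discard those snapshots. Each pair is treated at most once, so probability at least $1/2$ remains. Conditionally on a retained snapshot, let $\mu_j$ be the law of $v_j$ and $p_j$ the law of $(v_{j-1},v_j)$. Every nonzero $\mu_j(w)$ is at least $1/(2Dn)$.

Take $D$ consecutive batches of retained snapshots, whose sizes are independent Poisson variables of mean $T$. The number $R$ of steps used is a sum of geometric waiting times, and $\Ex(4/3)^R\le e^{DT}$. Therefore
\begin{equation}\label{eq:batch}
\Prb(R>8DT)\le e^{-DT}\le e^{-2L}.
\end{equation}
Let $N_j(u,w)$ count the snapshots of batch $j$ with $(v_{j-1},v_j)=(u,w)$. These are independent Poisson variables of means $Tp_j(u,w)$. Set $X_0(s)=1$, and on the support of $\mu_j$ set
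\[
X_j(w)=\frac1{T\mu_j(w)}\sum_uX_{j-1}(u)N_j(u,w).
\]
If $X:=X_D(z)$ is positive, then $\tau(s,z)\le R$.

Let $Q_j=\Ex\sum_w\mu_j(w)X_j(w)^2$. Given the earlier batches, $X_j(w)$ has mean and variance
\[
\sum_u\frac{p_j(u,w)}{\mu_j(w)}X_{j-1}(u)\qquad\text{and}\qquad\sum_u\frac{p_j(u,w)}{T\mu_j(w)^2}X_{j-1}(u)^2.
\]
Jensen's inequality gives $Q_j\le(1+2Dn/T)Q_{j-1}\le(4Dn/T)Q_{j-1}$. The sums $\sum_w\mu_j(w)X_j(w)$ form a martingale from $1$ to $X$, whose $j$th increment has variance $Q_{j-1}/T$. Thus $\Ex X=1$ and, since $4Dn/T\ge2$,
\[
\Var X\le\frac2T\Big(\frac{4Dn}T\Big)^{D-1}=\frac1{2L}.
\]

We finish with Janson's argument \cite{janson}. The variable $X$ is a nonnegative combination of monomials $\gamma$, each a product of $D$ distinct Poisson variables. Let $a_\gamma$ be the expectation of the term $\gamma$, so that $\sum_\gamma a_\gamma=1$. Let $Y_\gamma$ be the increase in $X$ when each variable of $\gamma$ is raised by one. The Poisson identity $\Ex[Nf(N)]=\Ex N\cdot\Ex f(N+1)$ gives
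\[
\Ex[Xf(X)]=\sum_\gamma a_\gamma\,\Ex f(X+Y_\gamma).
\]
Taking $f(x)=x$ shows that $\sum_\gamma a_\gamma\Ex Y_\gamma=\Var X$. Both $X$ and $Y_\gamma$ are increasing functions of independent variables. So for $\psi(\theta)=\Ex e^{-\theta X}$, the Harris and Jensen inequalities give
\[
-\psi'(\theta)\ge\psi(\theta)\sum_\gamma a_\gamma\Ex e^{-\theta Y_\gamma}\ge\psi(\theta)\,e^{-\theta\Var X}.
\]
Integrating $-\psi'/\psi$ over $[0,\infty)$ yields $\Prb(X=0)\le e^{-1/\Var X}\le e^{-2L}$. Together with \eqref{eq:batch}, the failure probability is at most $2e^{-2L}\le e^{-L}$.
\end{proof}

\subsection{Maximum-Minimum Consensus Protocol}

In this protocol node $i$ keeps two registers, which it updates by
\begin{equation}\label{eq:mm}
\overline r_i(k)=\max_{j\to i\text{ in }\G(k)}\overline r_j(k-1),\qquad
\underline r_i(k)=\min_{j\to i\text{ in }\G(k)}\underline r_j(k-1).
\end{equation}
After $k$ steps they hold the extreme initial values among the nodes $s$ with $i\in I_k(s)$. The protocol is thus correct at all nodes, for all initial values, exactly when $F\le k$.

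\begin{definition}[Optimal window]
Let $T_{\rm dir}(n,D,\delta)$ be the least integer $T$ such that $\Prb(F>T)\le\delta$ for every law on $n$ nodes satisfying Assumptions~\ref{a1} and~\ref{a2}. Define $T_{\rm rec}(n,D,\delta)$ in the same way over reciprocal laws.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for $2\le D<n$, $0<\delta\le1/2$ and $L=\ln(1/\delta)$,
\begin{align}
\tfrac1{60}\min\big\{n,\sqrt{n(D+L)}\big\}&\le T_{\rm rec}(n,D,\delta)\le\min\big\{n-1,\ C\sqrt{n(D+L)}\big\},\label{eq:rec}\\
\tfrac1{34}\min\big\{n,n^{1-1/D}L^{1/D}\big\}&\le T_{\rm dir}(n,D,\delta)\le\min\big\{n-1,\ CD^2n^{1-1/D}L^{1/D}\big\}.\label{eq:dir}
\end{align}
The lower bound in \eqref{eq:rec} holds already for undirected snapshots. The upper bounds also hold for $D\ge n$.
\end{theorem}

\begin{proof}
The lower bounds are Propositions~\ref{prop:dir} and~\ref{prop:rec} below. For the upper bounds, a union bound over all pairs would add $\ln n$ to $L$. We avoid this by repeatedly halving the number of uninformed nodes.

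Merging the informed set into a single node preserves strong connectivity, the diameter bound and reciprocity. It does not alter the later spread of information. So Theorems~\ref{thm:pair} and~\ref{thm:dirpair} apply with $n$ replaced by one plus the number of uninformed nodes.

Fix a source $s$, and use stages $j=0,\dots,\lfloor\log_2n\rfloor$. Put $n_j=2^{1-j}n$ and $L_j=L+(j+3)\ln2$. Stage $j$ lasts
\[
\big\lfloor C_0\sqrt{n_j(D+L_j)}\big\rfloor\qquad\text{or}\qquad\big\lfloor64D^2n_j^{1-1/D}L_j^{1/D}\big\rfloor
\]
steps, in the reciprocal and general cases respectively. Suppose that fewer than $2^{-j}n$ nodes are uninformed at its start. The merged network then has at most $n_j$ nodes, so each uninformed node stays uninformed with probability at most $2^{-j-3}\delta$. By Markov's inequality, fewer than $2^{-j-1}n$ remain, except with probability $2^{-j-2}\delta$.

Hence, with probability at least $1-\delta/2$, all nodes are informed after the last stage. The total duration $T$ is $O(\sqrt{n(D+L)})$ or $O(D^2n^{1-1/D}L^{1/D})$ respectively. Indeed, in both cases stage $j$ takes at most a constant times $2^{-j/2}\sqrt{j+1}$ times that quantity.

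Apply the same result to the reversed law, and reverse time. With probability at least $1-\delta/2$, every node then reaches $s$ in the first $T$ steps. If $s$ also reaches every node in the next $T$ steps, then $F\le2T$. Finally, $F\le n-1$ always.
\end{proof}

\begin{remark}
For the upper bound in \eqref{eq:rec}, Assumption~\ref{a2} can be weakened to $\Ex\dist_\G(s,z)\le D$ for all $s,z$. The proof uses nothing more.
\end{remark}

\subsection{Distributed Finite-Time Termination Algorithm for Ratio Consensus}

The agents share a step counter and know a bound $N\ge n$, the diameter bound $D$, a tolerance $\varepsilon>0$ and a failure probability $\delta\le1/2$. Time is divided into epochs $u=1,2,\dots$. For reciprocal laws, epoch $u$ has length
\[
T_u=\min\Big\{N-1,\ \Big\lceil C\sqrt{N\big(D+\ln(2u^2/\delta)\big)}\Big\rceil\Big\}.
\]
For general laws, replace the square root by $D^2N^{1-1/D}\ln^{1/D}(2u^2/\delta)$. The algorithm is the stopping test of \cite{source} with these epoch lengths.

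\begin{algo}[at each node $i$]\label{alg}
For $u=1,2,\dots$:
\begin{enumerate}
\item Set $\overline r_i$ and $\underline r_i$ to the current ratio $x_i/y_i$.
\item Run \eqref{eq:ratio} and \eqref{eq:mm} together for $T_u$ steps.
\item If $\overline r_i-\underline r_i<\varepsilon$, output $(\overline r_i+\underline r_i)/2$ and stop.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:stop}
Let Assumption~\ref{a2} hold, and let $k_*$ be the first $k$ with $M(k)-m(k)<\varepsilon$ in the iteration \eqref{eq:ratio} run without stopping. With probability at least $1-\delta$, all nodes of Algorithm~\ref{alg} stop at the same step, no later than $k_*+2T_{k_*+1}$, and output the same value within $\varepsilon/2$ of $\bar x$. For reciprocal laws, the delay after $k_*$ is thus
\[
O\Big(\min\Big\{N,\sqrt{N\big(D+\ln((k_*+1)/\delta)\big)}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, epoch $u$ contains time-paths between all pairs except with probability $\delta/(2u^2)$. These probabilities sum to less than $\delta$. Suppose that no epoch fails. Then an epoch that starts at time $k$ leaves $M(k)$ and $m(k)$ in the registers of every node, so all nodes decide alike. By Theorem~\ref{thm:ratio}, $k_*$ is finite, the nodes stop after the first epoch that starts at or after $k_*$, and their output is within $\varepsilon/2$ of $\bar x$. That epoch has index at most $k_*+1$, and $T_u$ is nondecreasing in $u$.
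\end{proof}

\section{Slow Networks}\label{sec5}

Let $2\le D<n$, $0<\delta\le1/2$ and $L=\ln(1/\delta)$. Both constructions use two nodes $s,z$ and disjoint classes $\V_1,\dots,\V_{D-1}$ of other nodes. Each class has size $g=\lfloor(n-2)/(D-1)\rfloor$, so that
\[
(D-1)g\ge(n-2)/2\ge n/6.
\]
At step $k$, each class $\V_j$ independently picks a uniformly random \emph{hub} $c_j(k)$. For $D=2$ both networks are random stars, like the one studied in \cite{baguley}.

\begin{proposition}\label{prop:dir}
Some law satisfying Assumption~\ref{a2} has
\[
\Prb\big(\tau(s,z)>\tfrac1{34}\min\{n,n^{1-1/D}L^{1/D}\}\big)>\delta.
\]
For $D=2$ its snapshots are undirected.
\end{proposition}

\begin{proof}
A snapshot has an edge from every node to $c_1$, the edges $c_j\to c_{j+1}$, and an edge from $c_{D-1}$ to every node. Its diameter is at most $D$.

Call every step \emph{$1$-active}. Call step $k$ \emph{$(j+1)$-active} if $c_j(k)=c_j(k')$ for an earlier $j$-active step $k'$. By induction on time, before the first $D$-active step the only informed nodes of $\V_j$ are its hubs at $j$-active steps, and $z$ is uninformed.

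Let $t$ be the integer part of the stated bound, and let $R$ count the $(D-1)$-active steps among the first $t$. Each of them ends a chain of $D-1$ steps with $D-2$ independent coincidences of hubs. Hence
\[
\frac{\Ex R}g\le\binom t{D-1}g^{-(D-1)}\le\Big(\frac{et}{(D-1)g}\Big)^{D-1}\le\Big(\frac{17t}n\Big)^{D-1}\le\frac12.
\]
The $(D-1)$-active steps are determined by the hubs of the first $D-2$ classes. Given those hubs and the earlier hubs of the last class, each of the first $t$ steps is $D$-active with probability at most $R/g$. By Jensen's inequality,
\[
\Prb(\tau(s,z)>t)\ge\Ex\,(1-R/g)_+^t\ge(1-\Ex R/g)^t\ge\exp\big(-2t(17t/n)^{D-1}\big)>e^{-L}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rec}
Some law on undirected graphs satisfying Assumption~\ref{a2} has
\[
\Prb\big(\tau(s,z)>\tfrac1{60}\min\{n,\sqrt{n(D+L)}\}\big)>\delta.
\]
\end{proposition}

\begin{proof}
If $L>D$, use Proposition~\ref{prop:dir} with diameter two. Otherwise let a snapshot consist of the path $s,c_1,\dots,c_{D-1},z$, with each $c_j$ also joined to the rest of $\V_j$, and with any leftover nodes joined to $c_1$. This tree has diameter $D$.

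Put $\V_D=\{z\}$ and $\sigma_j=\tau(s,\V_j)$. Let $j<D$. From step $\sigma_j$ on, the informed nodes of $\V_j$ are among the hubs $c_j(\sigma_j),c_j(\sigma_j+1),\dots$, until this sequence repeats a node. Before that repetition, nothing in $\V_{j+1}$ is informed. Therefore
\[
\Prb(\sigma_{j+1}-\sigma_j\le t)\le\sum_{1\le i\le t}\frac ig\le\frac{t^2}g.
\]
Taking $t=\sqrt{g/2}$ gives $\Ex(\sigma_{j+1}-\sigma_j)\ge\sqrt{g/8}$. It follows that $d(s,z)\ge(D-1)\sqrt{g/8}\ge\sqrt{nD}/10$. By Lemma~\ref{lem:basic}(b), $\tau(s,z)>\sqrt{nD}/40$ with probability at least $3/4$. This proves the claim because $D\ge(D+L)/2$.
\end{proof}

These networks delay every stopping rule, even on an input for which ratio consensus has converged at time zero. In the next theorem the agents may have identifiers, random coins, unlimited messages and memory, and knowledge of all the snapshots. We require only that information about the initial values travel along edges, one edge per step.

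\begin{theorem}\label{thm:any}
Let $2\le D<n$, $\varepsilon>0$ and $0<\delta\le1/6$. Put $L'=\ln(1/(3\delta))$ and $t=\frac1{60}\min\{n,\sqrt{n(D+L')}\}$. There is a law on undirected graphs of diameter at most $D$ with the following property. Suppose that, for every input, an algorithm has probability at most $\delta$ that some node stops with an output farther than $\varepsilon$ from $\bar x$. Then on the all-zero input, with probability greater than $\delta$, some node has not stopped by time $t$. For general digraphs the same holds with $t=\frac1{34}\min\{n,n^{1-1/D}(L')^{1/D}\}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rec} or~\ref{prop:dir}, choose a law with $\Prb(\tau(s,z)>t)>3\delta$. Run the algorithm with the same snapshots and coins on two inputs. One is all zero, and the other differs from it only in that $x_s(0)=3n\varepsilon$. The two averages differ by $3\varepsilon$. On the event $\tau(s,z)>t$, node $z$ behaves identically in both runs up to time $t$. If it has stopped by then, it errs in at least one run. Hence
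\[
3\delta<\Prb(\tau(s,z)>t)\le2\delta+\Prb(z\text{ has not stopped by time }t\text{ on the zero input}).\qedhere
\]
\end{proof}

In particular, for reciprocal laws, $N=O(n)$ and $\delta\le1/6$, the delay bound of Theorem~\ref{thm:stop} has the order of this lower bound whenever $k_*\le e^D/\delta$.

\section{Conclusions}\label{sec6}

Under arbitrary switching, a small snapshot diameter does not shorten the window of the Maximum-Minimum protocol. Under i.i.d.\ switching it does. For reciprocal laws the optimal worst-case window is $\min\{n,\sqrt{n(D+\ln(1/\delta))}\}$ up to absolute constants. For general digraphs of fixed diameter $D$, at fixed $\delta$, the exponent of $n$ rises from $1/2$ to $1-1/D$.

Three questions remain. We do not know the best constant in \eqref{eq:rec}, and the one proved here is too large to improve on $N-1$ at practical network sizes. We do not know whether the factor $D^2$ in \eqref{eq:dir} can be removed. Nor do we know whether the term $\ln(k_*+1)$, which pays for repeated testing in Theorem~\ref{thm:stop}, is necessary.

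\begin{thebibliography}{99}
\bibitem{source} G. Saraswat, V. Khatana, S. Patel and M. V. Salapaka, ``Distributed finite-time termination for consensus algorithm in switching topologies,'' arXiv:1909.00059, 2019.
\bibitem{kempe} D. Kempe, A. Dobra and J. Gehrke, ``Gossip-based computation of aggregate information,'' \emph{Proc. IEEE FOCS}, 2003.
\bibitem{dominguez} A. D. Dom\'inguez-Garc\'ia and C. N. Hadjicostis, ``Coordination and control of distributed energy resources for provision of ancillary services,'' \emph{Proc. IEEE SmartGridComm}, 2010.
\bibitem{nedic} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Automatic Control}, vol.~60, 2015.
\bibitem{yadav} V. Yadav and M. V. Salapaka, ``Distributed protocol for determining when averaging consensus is reached,'' \emph{Proc. Allerton Conference}, 2007.
\bibitem{prakash} M. Prakash, S. Talukdar, S. Attree, S. Patel and M. V. Salapaka, ``Distributed finite time termination of ratio consensus for averaging in the presence of delays,'' arXiv:1704.08297, 2017.
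\bibitem{klo} F. Kuhn, N. Lynch and R. Oshman, ``Distributed computation in dynamic networks,'' \emph{Proc. ACM STOC}, 2010.
\bibitem{casteigts} A. Casteigts, ``Finding structure in dynamic networks,'' arXiv:1807.07801, 2018.
\bibitem{clementi} A. Clementi, R. Silvestri and L. Trevisan, ``Information spreading in dynamic graphs,'' arXiv:1111.0583, 2011.
\bibitem{dinitz} M. Dinitz, J. Fineman, S. Gilbert and C. Newport, ``Smoothed analysis of dynamic networks,'' arXiv:1508.03579, 2015.
\bibitem{baguley} S. Baguley, A. G\"obel, N. Klodt, G. Skretas, J. Sylvester and V. Zamaraev, ``Temporal exploration of random spanning tree models,'' arXiv:2508.03361, 2025.
\bibitem{ahk} S. Arora, E. Hazan and S. Kale, ``The multiplicative weights update method: a meta-algorithm and applications,'' \emph{Theory of Computing}, vol.~8, 2012.
\bibitem{janson} S. Janson, ``Poisson approximation for large deviations,'' \emph{Random Structures \& Algorithms}, vol.~1, 1990.
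\end{thebibliography}

\end{document}
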